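# Minimax rates for nonparametric estimation of the chord length distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hansen and van Zwet estimated the chord length distribution of a stationary random set from independent images in a rectangular window, and gave a consistency result. We develop a finite sample theory for stationary random closed sets whose typical chord has positive length. Every solution of their self-consistency equations satisfies an exponential inequality whose exponent is optimal up to a constant factor. In the uniform norm, up to the width of the window, we find a rate for each chord length distribution. This rate is minimax over the sets whose chord length distribution is dominated by the given one, even among estimators that use the whole images. The sieved estimator attains it when the number of sampling points per image is fixed. When all points are used the estimator can be inconsistent, but a modification near the edge attains the rate. Under a positive density condition at the edge we also find the exact constant of the minimax risk.

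*Mathematics Subject Classification:* 62M30, 62G20.

*Keywords and Phrases:* chord length distribution, edge effects, linear contact distribution, minimax risk, self-consistency.

## 1 Introduction

Horizontal lines cut a stationary random closed set $\Xi\subset\mathbb R^2$ into intervals, its chords. The distribution $L$ of the length of the chord through a typical point of $\Xi$ describes the size of the parts of the set. In practice $\Xi$ is seen in a window, and a chord may be censored at one end or at both. The chance of seeing a chord whole falls to zero as its length approaches the width of the window.

Hansen and van Zwet (2001), HvZ below, sample $m$ points in each of $n$ independent images. They estimate $L$ by solving the likelihood equations that would apply if the chords through these points were independent. Their Proposition 1, for which they sketch a proof, states that for fixed $m$ the estimator is strongly consistent, uniformly up to the width of the window. It gives no rate. It also does not cover the limit $m=\infty$, which is the estimator they apply to data.

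The closest other work concerns Laslett's line segment problem. For Poisson segments on the line, Wijers (1995) proved consistency of the nonparametric maximum likelihood estimator, and van der Laan (1996) proved efficiency after grouping the data. Gill and Keiding (2010) review these results and identify the singularity at the width of the window as the obstacle to a theory without grouping. Van Zwet (2004) proved consistency for dependent pieces of segments in an irregular planar window. Pawlas and Zikmundová (2019) compare several estimators by simulation. We know of no earlier finite sample bound for the HvZ estimator, no rate that holds up to the edge, and no lower bound for estimators that see whole images.

We supply all three. Let the window have width 1, let $\Xi$ have area fraction $p$, put $N=np$, and assume $L\{0\}=0$.

* On $[0,x]$, for any $m\le\infty$, the error of any solution exceeds $t$ with probability at most $12\exp\{-cN(1-x)t^2\}$ (Theorem 1).
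* For $N\ge1$, the risk in the norm of HvZ's proposition is at most a constant times $\omega+N^{-1/2}$, where
$$\omega=\int_{(0,1)}\frac{dL(y)}{1+N\omega(1-y)}.\tag{1.1}$$
This holds for the sieved estimator with fixed $m$, and for a modified estimator uniformly in $m\le\infty$ (Theorem 2). Without modification, uniform consistency can fail for $m=\infty$ (Section 7).
* For $p<1$, no estimator improves these bounds by more than constants in the worst case. For the second bound, the worst case is taken over sets whose chord length distribution is at most $L$ on $(0,1)$ (Theorem 3).
* If $L$ has a positive left density $\ell$ at 1 and gives mass to $[1,\infty)$, the minimax risk over a corresponding class is asymptotic to $\frac12(\pi\ell\log N/N)^{1/2}$. Both estimators attain this constant (Theorem 4).

Optimality is thus meant in the minimax sense. For a particular random set, a large $m$ may give smaller errors.

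We follow HvZ in comparing the estimator with a Horvitz–Thompson estimator built from the uncensored chords. Treating self-consistency as a linear equation for the error is an idea of Vardi and Zhang (1992). The new step is a maximum principle for that equation. It gives a deterministic inequality in the spirit of Marshall's (1970) lemma for the Grenander estimator. Theorem 1 is an analogue of the Kaplan–Meier inequality of Bitouzé et al. (1999).

Section 2 defines the estimators and Section 3 proves the deterministic inequality. Sections 4 and 5 give upper and lower bounds, and Section 6 the exact constant. Section 7 contains examples, and Section 8 treats the linear contact distribution.

## 2 The chord length distribution and its estimators

We scale the axes so that the window is $B=[0,1]^2$. Let $\Xi$ be a stationary random closed set with $p=P(0\in\Xi)>0$. Let $L$ be the law of the length of the horizontal chord through the origin, given $0\in\Xi$. We always assume $L\{0\}=0$.

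The law of an observed length depends on the part of $L$ on $[1,\infty]$ only through $G=\int_{[1,\infty)}x^{-1}dL(x)$. We therefore replace that part by an atom $G$ at $1$ and put the remaining mass at $\infty$. These are the points $\dagger$ and $\ddagger$ of HvZ. We write $L(a,b)$ and $L(a,b]$ for masses of intervals, $L(z)=L(0,z]$, and
$$S(y)=\int_{(y,1]}x^{-1}dL(x),\qquad A(y)=y(1-y).$$
The norm of HvZ's proposition is
$$\|\mu\|=\max\Big\{\sup_{z<1}|\mu(0,z]|,\ |\mu\{1\}|,\ |\mu\{\infty\}|\Big\}.$$
The letters $c$ and $C$ denote positive absolute constants.

Take a uniform point of $B$, conditioned to lie in $\Xi$. Its chord has $\delta\in\{0,1,2\}$ ends outside $B$. By (4.8) and (4.9) of HvZ, the observed length has, for $\delta=0,1$, the sub-distributions
$$F_0(dy)=(1-y)L(dy),\qquad F_1(dy)=2yS(y)\,dy,\qquad 0<y<1.$$

We observe independent copies $\Xi_1,\dots,\Xi_n$ in $B$. In each image we draw $m$ uniform points of $B$ and retain those in $\Xi_i$. Let $Q_{i\delta}$ put mass $1/m$ at each observed length of type $\delta$. For $m=\infty$, let $Q_{i\delta}$ be the corresponding area measure. Then $EQ_{i\delta}=pF_\delta$. Put
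$$\mathbb Q_\delta=N^{-1}\sum_iQ_{i\delta},\qquad e_\delta=\mathbb Q_\delta-F_\delta,$$
and let $\kappa$ be the total mass of $\mathbb Q_0+\mathbb Q_1+\mathbb Q_2$.

This is the sampling scheme of Lemma 1 of HvZ. In their Section 4 they draw the points in $\Xi_i\cap B$ instead. That produces an expected ratio of areas, which in general differs from the ratio of expected areas defining $F_\delta$. Whenever such points do have law $F$, as HvZ assume, our upper bounds apply to them with $p$ replaced by 1.

A *solution* is a finite measure $\check L$ on $(0,1]$ such that
$$\check L(dx)=\mathbb Q_0(dx)+\frac{J(x)}{x}\check L(dx),\qquad J(x)=\int_{(0,x]}\frac{\mathbb Q_1(dy)}{\check S(y-)}.\tag{2.1}$$
Here $\check S$ is formed from $\check L$ as $S$ is from $L$, and $\check S(y-)>0$ for $\mathbb Q_1$-almost all $y$. The estimator is $\hat L=\check L/\kappa$ on $(0,1]$, with the remaining mass at $\infty$. (If $\kappa=0$, all our estimators are the point mass at $\infty$.) Since (2.1) is homogeneous, these are HvZ's equations (4.12)–(4.13), or (4.16)–(4.17) for $m=\infty$. For $m<\infty$ we call a solution *sieved* if it is carried by the uncensored lengths and the point 1.

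Solutions exist almost surely. Indeed, the functional
$$\int\log\frac{d\Lambda}{d\mathbb Q_0}\,d\mathbb Q_0+\int\log\Big(\int_{[y,1]}\frac yx\,d\Lambda(x)\Big)\mathbb Q_1(dy)$$
is upper semicontinuous on the weakly compact set of measures on $[0,1]$ of mass $(\mathbb Q_0+\mathbb Q_1)(0,1)$. It is finite at $\mathbb Q_0+\mathbb Q_1(0,1)\delta_1$. Differentiating along $(1+th)\Lambda$ at a maximizer, with $h$ bounded and centred, gives (2.1). The same argument works on the sieve. Our results hold for any measurable choice of solution.

The Horvitz–Thompson estimator is $\tilde L(dy)=\mathbb Q_0(dy)/(1-y)$ on $(0,1)$. It is unbiased. With $b(y)=(y-J(y))/A(y)$, equation (2.1) gives
$$b\,d\check L=d\tilde L\quad\text{on }(0,1).\tag{2.2}$$

The modified estimator switches to $\tilde L$ once $b$ becomes small. Let
$$\zeta=\inf\{y\in[\tfrac12,1):b(y)<\tfrac12\},\qquad \inf\emptyset=1,$$
and let $\check L^*$ equal $\check L$ on $(0,\zeta)$ and $\tilde L$ on $[\zeta,1)$. Define the distribution $L^*$ by
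$$L^*(z)=\min\{\check L^*(z),\check L(1)\}/\kappa\quad(z<1),\qquad L^*(1)=\hat L(1).$$

## 3 A deterministic error bound

For $x\in[\frac12,1)$ put
$$w_x(t)=\frac1{1-t\wedge x},\qquad M_x=\max_{\delta=0,1}\ \sup_I\Big|\int_Iw_x\,de_\delta\Big|,$$
where $I$ ranges over the subintervals of $(0,1)$. If $h\ge0$ is unimodal, its level sets are intervals, and integrating over the levels gives
$$\Big|\int hw_x\,de_\delta\Big|\le M_x\sup h.\tag{3.1}$$
In particular $M_x$ is nondecreasing in $x$, and $|e_\delta(0,1)|\le M_x$. Also $\sup_{z\le x}|\tilde L(z)-L(z)|\le M_x$.

**Proposition 1.** *For every solution and every $x\in[\frac12,1)$,*
$$\sup_{z\le x}|\check L(z)-\tilde L(z)|\le44M_x,\qquad|\check S(x)-S(x)|\le64M_x,\qquad\check S(x)\,|b(x)-1|\le88M_x.$$

Products $b\check S$ are read as zero where $\check S=0$. We begin with an integrated form of (2.1).

**Lemma 1.** *For $0<y<1$,*
$$A(y)b(y)\check S(y)=(\mathbb Q_0+\mathbb Q_1)(y,1)-\int_y^1\check S.$$
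*Moreover $\check L(1)=\int_0^1\check S=(\mathbb Q_0+\mathbb Q_1)(0,1)$. The same identities hold for $L,S,F_0,F_1$ with $b=1$.*

**Proof** Integrating (2.1) over $(y,1]$ gives $\check L(y,1]=(\mathbb Q_0+\mathbb Q_1)(y,1)+J(y)\check S(y)$. By Fubini's theorem the left side equals $y\check S(y)+\int_y^1\check S$. Integration over $(0,1]$ gives the second claim. Finally, $L$ solves (2.1) for the data $F_0,F_1$, with $J(y)=y^2$ wherever $S(y-)>0$. □

Fix $x$. Let $\sigma$ be the right-continuous function on $(0,1)$ with $d\sigma=-de_0/A$ and $\sigma(x)=0$. It is integrable, and $A\sigma\to0$ at both ends by dominated convergence. Put
$$u=\check S-S-\sigma,\qquad U(y)=\int_y^1u,\qquad R(y)=(e_0+e_1)(y,1)-\int_y^1\sigma-A(y)\sigma(y),$$
and $g=(R-U)/A$. From (2.2) and Lemma 1,
$$y\,du=d\tilde L-d\check L=(b-1)\,d\check L,\qquad(b-1)\check S=g-u,\tag{3.2}$$
and $U(0)=R(0)$, $U(1)=0$. Thus $u$ always moves towards $g$.

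**Lemma 2.** *For $0<y_1<y_2<1$ we have $u(y_2)\le\max\{u(y_1),\sup_{(y_1,y_2]}g\}$. The same holds for $-u$ and $-g$.*

**Proof** Call the maximum $k$ and suppose $u(y_2)>k$. Then $u(y_2)\ne g(y_2)$, so $\check S>0$ on $(0,y_2]$ by (3.2). Take the largest interval ending at $y_2$ on which $u>k$. It lies in $(y_1,y_2]$, and on it
$$du=(g-u)\,\frac{d\check L}{y\check S}\le0.$$
This includes any jump at its left end, if that end belongs to the interval. Since $u$ enters the interval from a value at most $k$, we get $u(y_2)\le k$, a contradiction. The other case is symmetric. □

**Proof of Proposition 1** Write $M=M_x$ and $K=4M$. Integration by parts gives
$$R(y)=e_1(y,1)-\int_y^12v\,\sigma(v)\,dv.$$
By (3.1), $|e_1(y,1)|\le(1-y\wedge x)M$. For $v\le x$ we have $\sigma(v)=\int_{(v,x]}t^{-1}w_x\,de_0$, so $|\sigma(v)|\le M/v$. Finally,
$$-\int_{x\vee y}^12v\,\sigma(v)\,dv=(1-x)\int_{(x,1)}\frac{1-(t\vee y)^2}{A(t)}\,w_x(t)\,de_0(t),$$
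and the fraction is unimodal on $(x,1)$ and at most 3. Hence
$$|R(y)|\le\{(1-y\wedge x)+2(x-y)_++3(1-x)\}M\le K(1-y\wedge x).$$

Let $\phi(y)=K(2-x-y)$, so that $|R|\le\phi$. We claim that
$$|U|\le\phi\quad\text{on }[0,1].\tag{3.3}$$
This holds at $0$ and $1$. Suppose that $U>\phi$ on $(y_0,y_2)$, with equality at both ends. Since $(U-\phi)'=K-u$ almost everywhere, $u(y_1)<K$ for some $y_1\in(y_0,y_2)$. On this interval $g<0$, so Lemma 2 gives $u\le K$ on $[y_1,y_2)$. Then $U-\phi$ is nondecreasing on $[y_1,y_2]$, positive at $y_1$ and zero at $y_2$, which is impossible. The same argument applies to $-U$.

For $y\le x$ we now have $|U(y)|\le2K(1-y)$ and $|g(y)|\le3K/y$. Let $z\le x$. As $|\int_{z/2}^zu|\le4K$, some point of $(z/2,z)$ has $u\le8K/z$. Lemma 2 then gives $u(z)\le8K/z$, and by symmetry $|u(z)|\le8K/z$. By (3.2),
$$|\check L(z)-\tilde L(z)|=|U(0)-U(z)-zu(z)|\le11K.$$
Finally, $|\check S(x)-S(x)|=|u(x)|\le16K$ and $|g(x)-u(x)|\le22K$. □

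## 4 Rates of convergence

**Theorem 1.** *For all $n$, all $m\le\infty$, every solution, all $x\in(0,1)$ and all $t>0$,*
$$P\Big(\sup_{z\le x}|\hat L(z)-L(z)|>t\Big)\le12\exp\{-cN(1-x)t^2\}.$$

Equation (1.1) has a unique root $\omega\ge0$. It increases with the restriction of $L$ to $(0,1)$, and it tends to zero as $N\to\infty$.

**Theorem 2.** *Let $N\ge1$.*

1. *For all $m\le\infty$ and every solution, $E\|L^*-L\|\le C(\omega+N^{-1/2})$.*
2. *For $m<\infty$ and every sieved solution, $E\|\hat L-L\|\le C(m\omega+N^{-1/2})$.*

*In both cases, for fixed $m$, the error tends to zero almost surely as $n\to\infty$.*

The dependence between chords of one image is handled by the next lemma.

**Lemma 3.** *Let $x\in[\frac12,1)$, $\delta\in\{0,1\}$, and let $I_0\subset(0,1)$ be an interval. Put $Z=\sup_{I\subset I_0}|\int_Iw_x\,de_\delta|$ and $v=\int_{I_0}w_x^2\,dF_\delta$. Then*
$$EZ^2\le32v/N,\qquad Ee^{\lambda Z}\le4e^{16\lambda^2v/N}\quad\text{for }0\le\lambda\le N(1-x)/4.$$
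*The same bounds hold for $Z=|\kappa-1|$ with $v=1$. If $\delta=0$, then $v\le\int_{I_0}w_x\,dL$. If $I_0=(a,1)$, then $v\le4\int_{(a,1]}w_x\,dL$ for both $\delta$.*

**Proof** Choose one of the $m$ points of each image at random, or a uniform point if $m=\infty$. Then $e_\delta$ is a conditional expectation of its version with $m=1$. By Jensen's inequality we may assume $m=1$.

Now $\int_Iw_x\,d\mathbb Q_\delta=N^{-1}\sum V_i1\{Y_i\in I\}$, where the pairs $(V_i,Y_i)$ are independent, $0\le V_i\le1/(1-x)$ and $EV_i^2=pv$. The supremum over intervals is at most twice that over half-lines. Symmetrize with random signs $s_i$, order the $Y_i$, and apply Lévy's maximal inequality given the data. For convex nondecreasing $\Phi\ge0$ this gives
$$E\Phi(Z)\le2E\Phi\Big(\frac4N\Big|\sum s_iV_i\Big|\Big).$$
Both bounds follow, using $\cosh s\le1+s^2$ for $|s|\le1$. For $\kappa$, let $V_i$ indicate that the point is retained.

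The bounds on $v$ follow from $(1-t)w_x(t)\le1$, $tS(t)\le L(t,1]$ and $\int_0^sw_x^2\le2w_x(s)$. □

**Proof of Theorem 1** After halving $c$ we may assume $x\ge\frac12$. We may also assume $t\le1$. By Proposition 1 the error is at most $45M_x+|\kappa-1|$. This involves three variables $Z$ as in Lemma 3, each with $v\le4/(1-x)$. Taking $\lambda=N(1-x)s/128$ gives $P(Z>s)\le4\exp\{-N(1-x)s^2/256\}$ for $s\le1$. Put $s=t/46$. □

To reach the edge, put
$$D=\sup_{z<1}|\tilde L(z)-L(z)|,\qquad\rho=2|\kappa-1|+4M_{1/2},$$
so that $E\rho\le CN^{-1/2}$. Lemma 1 gives $|\check L(1)-L(1)|\le2M_{1/2}$, and therefore
$$\|\hat L-L\|\le\sup_{z<1}|\check L-L|(z)+\rho,\qquad\|L^*-L\|\le\sup_{z<1}|\check L^*-L|(z)+\rho.\tag{4.1}$$
Proposition 1 and the monotonicity of distribution functions give, for any $a\in[\frac12,1)$,
$$\sup_{z<1}|\check L-L|(z)\le45M_a+L(a,1],\qquad\sup_{z<1}|\check L^*-L|(z)\le2D+45M_a+L(a,1].\tag{4.2}$$
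This suffices when $G$ is small. Otherwise we need two more lemmas. In both we assume
$$G>0,\qquad a\in[\tfrac12,1),\qquad L(a,1)\le G.\tag{4.3}$$
Let $f(y)=\min\{1,400M_y/G\}$, a nondecreasing function. For $m<\infty$, let $\mathcal B$ be the event that $M_y>G/400$ at some uncensored length $y>a$.

**Lemma 4.** *Under (4.3),*
$$\sup_{z<1}|\check L^*-\tilde L|(z)\le44M_a+\int_{(a,1)}f\,d\tilde L.$$
*Outside $\mathcal B$, a sieved $\check L$ satisfies the same bound.*

**Proof** Suppose $M_y\le G/400$. Since $S(y)\ge G$, Proposition 1 gives $\check S(y)\ge0.84G$ and $|b(y)-1|\le105M_y/G<\frac12$. Hence $b(y)>\frac12$ and $|1/b(y)-1|\le f(y)$. The last inequality also holds whenever $f(y)=1$ and $b(y)\ge\frac12$.

So it holds on $(a,\zeta)$ and, outside $\mathcal B$, at every uncensored length above $a$. On these sets $d\check L-d\tilde L=(1/b-1)\,d\tilde L$ by (2.2). On $(0,a]$ use Proposition 1. □

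Combining Lemma 4 with (4.1), and using (4.2) on $\mathcal B$, we get for sieved $\hat L$
$$\|\hat L-L\|\le D+45M_a+\int_{(a,1)}f\,d\tilde L+\rho+2G\,1_{\mathcal B}.\tag{4.4}$$
For any solution and any $m\le\infty$, $L^*$ satisfies (4.4) without the last term.

**Lemma 5.** *Under (4.3), for $m<\infty$,*
$$G\,P(\mathcal B)\le800EM_a+Cm\int_{(0,1)}\frac{dL(y)}{1+NG(1-y)}.$$
*For fixed $m$, almost surely $\mathcal B$ occurs for only finitely many $n$.*

**Proof** Let $\mathcal A_n$ be the event that, for some sample size $k\in[n,2n]$, $\mathcal B$ occurs while $M_a\le G/800$. For $i\le2n$ and $y>a$ put
$$Z^i_k(y)=\max_\delta\sup_{I\subset(a,1)}\Big|\sum_{j\le k,\ j\ne i}\int_Iw_y\,d(Q_{j\delta}-pF_\delta)\Big|.$$
This is a submartingale in $k$, independent of image $i$ and its points. The omitted term is at most $1/(1-y)$ in absolute value, and $w_y=w_a$ on $(0,a]$. So on $\mathcal A_n$ some image $i\le2n$ has an uncensored length $y>a$ with
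$$\max_{k\le2n}Z_k^i(y)+\frac1{1-y}>\frac{NG}{800}.\tag{4.5}$$

Fix $y$ and put $K=NG(1-y)$. If $K\ge1600$, then (4.5) forces the maximum above $NG/1600$. Apply Doob's inequality and Lemma 3, with $v\le8G/(1-y)$. For $0\le s\le(1-y)/4$, the probability of (4.5) is at most
$$8\exp\{-sNG/1600+256s^2NG/(1-y)\}.$$
Taking $s$ a small multiple of $1-y$ gives the bound $Ce^{-cK}$. Enlarging $C$ covers $K<1600$.

Summing over the $2nm$ points and using independence,
$$G\,P(\mathcal A_n)\le Cm\int_{(a,1)}NG(1-y)\,e^{-cNG(1-y)}\,dL(y).$$
With Markov's inequality for $M_a$, this gives the first claim. The sum of the integrands over $n=1,2,4,\dots$ is bounded. Also $M_a\to0$ almost surely, by the tail bound in the proof of Theorem 1. The Borel–Cantelli lemma gives the second claim. □

**Proof of Theorem 2** Put $r=\omega+2N^{-1/2}$ and $x=1-1/(Nr)$, so that $x\ge\frac12$. Since $w_x(t)\le2Nr/(1+Nr(1-t))$ and $r\ge\omega$, equation (1.1) gives
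$$\int_{(0,1)}w_x\,dL\le2Nr^2,\qquad L(x,1)\le2r.$$
Lemma 3 with $\delta=0$ and the unbiasedness of $\tilde L$ give $ED\le Cr$. Lemma 3 also gives
$$EM_y^2\le C\Big(r^2+\frac{G}{N(1-y)}\Big),\qquad\tfrac12\le y\le x.\tag{4.6}$$

If $G\le2r$, then $EM_x\le Cr$, and (4.1) and (4.2) with $a=x$ prove both bounds.

Let $G>2r$, and take $a=\inf\{y\ge\frac12:L(y,1)\le G\}$. Then (4.3) holds and $a\le x$. Either $a=\frac12$ or $L[a,1)\ge G$. In both cases $G/(1-a)\le2Nr^2$, so $EM_a\le Cr$.

As $f$ is monotone and at most 1,
$$\int_{(a,1)}f\,d\tilde L\le\int_{(a,1)}f\,dL+2D.\tag{4.7}$$
By (4.6), the Cauchy–Schwarz inequality and $L(a,1)\le G$,
$$E\int_{(a,1)}f\,dL\le2r+\frac CG\int_{(a,x]}\Big(r+\sqrt{\frac{G}{N(1-y)}}\Big)dL(y)\le Cr+C\Big(\frac1N\int_{(0,1)}w_x\,dL\Big)^{1/2}\le Cr.$$
Since $G\ge\omega$, the integral in Lemma 5 is at most $\omega$. Both bounds now follow from (4.4).

For the last claim, almost surely $\rho\to0$ and $M_y\to0$ for every $y$. By the strong law, $\tilde L(y,1)\to L(y,1)$ for rational $y$, and hence $D\to0$. If $G=0$, let $a\uparrow1$ in (4.2). If $G>0$, fix $a$ satisfying (4.3) and use (4.4), (4.7), dominated convergence and Lemma 5. □

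## 5 Lower bounds

In this section and the next, $0<p<1$, and $T$ is an arbitrary, possibly randomized, estimator based on the whole images $\Xi_i\cap B$. Let $\mathcal C(L,p)$ be the class of stationary random closed sets with area fraction $p$ whose chord length distribution $L_\Xi$ satisfies $L_\Xi\le L$, as measures on $[0,1)$.

**Theorem 3.** *For every $L$ and every $N\ge1$,*
$$c(\omega+N^{-1/2})\le\inf_T\sup_{\mathcal C(L,p)}E\|T-L_\Xi\|\le\sup_{\mathcal C(L,p)}E\|L^*-L_\Xi\|\le C(\omega+N^{-1/2}).$$
*Moreover, for every $T$, $x\in(0,1)$ and $0<t\le\frac14$, some stationary set with area fraction $p$ has*
$$P(|T(x)-L_\Xi(x)|\ge t)\ge\tfrac14\exp\{-64N(1-x)t^2\}.$$

The difficulty is that an image contains more information than its sampled chords. We use sets for which it contains little more.

For $0<y\le1$, take closed vertical stripes of width $y$, separated by gaps of width $\gamma_y=(1-p)\min(y,\frac12)$, and shift them uniformly. Keep this pattern with probability $q_y=p(y+\gamma_y)/y\le p(2-p)$, and otherwise take the empty set. For $y=\infty$, take the plane with probability $p$, and otherwise the empty set.

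Each of these sets has area fraction $p$. Mixing over $y\sim L'$ therefore gives a stationary set with area fraction $p$ and chord length distribution $L'$. Let $\Pi_y$ be the law of the image for a given $y$, and let $|\cdot|_1$ be the total variation norm.

**Lemma 6.** *For $\frac12\le y<1$ we have $\Pi_y=\Pi_y^\circ+(1+d_y)\Pi_1$. Here $\Pi_y^\circ$ has mass $p(1-y)/y$ and is carried by images showing a whole stripe of width $y$, while*
$$|d_y|\le1,\qquad\int|d_y|\,d\Pi_1\le5p(1-y).$$
*For all $y<1$ we have $|\Pi_y-\Pi_1|_1\le8p(1-y)$. Also $|\Pi_\infty-\Pi_1|_1\le4p$.*

**Proof** For $\frac12\le y\le1$ the gap width is $\gamma=(1-p)/2$. Almost surely the image is empty, or meets exactly one gap $(s,s+\gamma)$, or shows a whole stripe.

The first case has probability $1-q_y$. The second occurs for $1-\gamma-y<s<y$, where $s$ has density $p/y$. This leaves probability $p(1-y)/y$ for the third.

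Thus $d_y=1/y-1$ for $1-\gamma-y<s<y$. On the other one-gap images, which have $\Pi_1$-mass $2p(1-y)$, we have $d_y=-1$. On the empty image, $d_y=(q_1-q_y)/(1-q_1)$. These three parts contribute at most $2p(1-y)$, $2p(1-y)$ and $p(1-y)$ to $\int|d_y|\,d\Pi_1$.

For $y<\frac12$ and $y=\infty$, both laws give mass at least $1-2p$ to the empty image. □

**Proof of Theorem 3** The upper bound follows from Theorem 2 and the monotonicity of $\omega$.

Let $\mu$ be a sub-probability measure on $(0,1)\cup\{\infty\}$, and let $0\le\theta\le1$ be a function. Put $L_0=\mu/2$ and $L_1=(1-\theta)\mu/2$, each completed by an atom at 1. The corresponding image laws satisfy
$$P_1-P_0=\tfrac12\int\theta\,(\Pi_1-\Pi_y)\,d\mu,\qquad P_0\ge\tfrac12\int(\Pi_1+\Pi_y)\,d\mu.$$
By the Cauchy–Schwarz inequality, for bounded $h$,
$$\Big(\int h\,d(P_1-P_0)\Big)^2\le\chi\int h^2\,dP_0,\qquad\chi=\tfrac12\int\theta^2\,|\Pi_y-\Pi_1|_1\,d\mu.$$
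So the chi-square divergence, and hence the Kullback–Leibler divergence, is at most $\chi$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives $\int\min(dP_0^n,dP_1^n)\ge\frac12e^{-n\chi}$.

If a functional differs by $2t$ between $L_0$ and $L_1$, any estimator of it therefore errs by at least $t$ with probability at least $\frac14e^{-n\chi}$ under one of the two laws. We make three choices.

* If $\omega>0$, let $\mu$ be $L$ restricted to $(0,1)$, and let $\theta(y)=1/(1+N\omega(1-y))$. Then $\int\theta\,d\mu=\omega$ and $N(1-y)\theta\le1/\omega$, so $n\chi\le4$. The atoms at 1 differ by $\omega/2$.
* Let $\mu=\delta_\infty$ and $\theta=N^{-1/2}$. Then $n\chi\le2$, and the atoms at 1 differ by $N^{-1/2}/2$.
* Let $\mu=\delta_x$ and $\theta=4t$. Then $n\chi\le64N(1-x)t^2$, and $L_0(x)-L_1(x)=2t$.

The first two choices stay in $\mathcal C(L,p)$ and give the lower bound on the risk. The third gives the last claim. □

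## 6 The exact constant

Let $\mathcal C^+$ be the subclass of $\mathcal C(L,p)$ on which $L_\Xi\{1\}\ge G$. Let $W$ be standard Brownian motion, and recall that $E\sup_{[0,1]}|W|=\sqrt{\pi/2}$.

**Theorem 4.** *Suppose $G>0$ and $L(y,1)\sim\ell(1-y)$ as $y\uparrow1$, with $0<\ell<\infty$. Fix $p\in(0,1)$ and put $\varepsilon=(\ell\log N/(2N))^{1/2}$. As $n\to\infty$,*
$$\inf_T\sup_{\mathcal C^+}E\|T-L_\Xi\|\sim\sqrt{\pi/2}\;\varepsilon.$$
*This value is attained by $L^*$ for any $m\le\infty$, and by the sieved $\hat L$ for any fixed $m<\infty$. If $m=1$ and $L_\Xi=L$, the sieved estimator satisfies $\|\hat L-L\|/\varepsilon\to\sup_{[0,1]}|W|$ in distribution.*

**Proof** Fix an integer $k$. Put $x_0=\frac12$, $x_j=1-N^{-j/(2k)}$ and $I_j=(x_{j-1},x_j]$ for $1\le j\le k$, and write $x=x_k$. Integration by parts gives
$$\int_{I_j}\frac{dL(y)}{1-y}\sim\frac{N\varepsilon^2}k,\qquad\int_{(0,1)}\frac{dL(y)}{\sqrt{1-y}}<\infty.\tag{6.1}$$
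Also $L(x,1)=O(N^{-1/2})=o(\varepsilon)$.

*Upper bound.* Take any member of $\mathcal C^+$, which may vary with $n$, and write $L'$ for its chord length distribution. Fix $a\in[\frac12,1)$ with $L(a,1)\le G$. Then (4.3) holds for $L'$, and we apply (4.4) to $L'$.

By Lemma 3, $EM_y^2\le C/(N(1-y))$. Moreover
$$\int_{(a,1)}f\,d\tilde L\le\tilde L(x,1)+\int_{(a,x]}f\,dL'+\frac{400}GM_x^2.$$
By (6.1) each term has mean $O(N^{-1/2})$. Since $1/(1+s)\le s^{-1/2}$, Lemma 5 gives $P(\mathcal B)=O(N^{-1/2})$ for fixed $m$. So the risk is at most $ED+O(N^{-1/2})$, uniformly over the class.

By Jensen's inequality it suffices to bound $ED$ for $m=1$. The intervals $(0,\frac12]$ and $(x,1)$ contribute $O(N^{-1/2})$ in mean.

The vector of the $\xi_j=(\tilde L(I_j)-L'(I_j))/\varepsilon$ is a sum of independent centred vectors of size $O(1/(\sqrt N\varepsilon))=o(1)$. By (6.1) its covariances tend to zero off the diagonal, and its variances are at most $1/k+o(1)$. Its subsequential limits thus have independent normal coordinates with variances at most $1/k$. The variances equal $1/k$ if $L'=L$. As second moments are bounded,
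$$\limsup E\max_j|\xi_1+\dots+\xi_j|\le\sqrt{\pi/2}.$$

For the oscillation of $\tilde L-L'$ on $I_j$, use Lemma 3 with $\delta=0$, $v\le2N\varepsilon^2/k$ and $\lambda=\sqrt k/\varepsilon$. For large $n$, the largest of the $k$ oscillations has mean at most $\varepsilon(32+\log4k)/\sqrt k$. Letting $k\to\infty$ proves the upper bound.

For $m=1$ and $L'=L$, the same estimates show that $D/\varepsilon\to\sup|W|$ in distribution. By Lemma 4, $\|\hat L-L\|-D=O_P(N^{-1/2})$, which proves the last claim.

*Lower bound.* Fix $\alpha\in(0,1)$, and put $\theta_j(y)=1_{I_j}(y)/(N\varepsilon(1-y))$. Then $\sup\theta_j\le1/(\sqrt N\varepsilon)\to0$. For $h\in\mathbb R^k$, let
$$L_h=\alpha\Big(1+\sum h_j\theta_j\Big)L\quad\text{on }(0,1),$$
with the remaining mass at 1. For fixed $h$ and large $n$, the corresponding stripe mixture belongs to $\mathcal C^+$.

By Lemma 6 its image law is $P_h=(1+\sum h_j\psi_j)P_0$, with $\psi_j=\psi_j'+\psi_j''$ of mean zero. Here $\psi_j'$ equals $\theta_j(y)$ on images showing a whole stripe of width $y>\frac12$, and vanishes elsewhere. The other term is
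$$\psi_j''=\frac{d\Pi_1}{dP_0}\int\theta_j(y)\,d_y\,dL_0(y),\qquad\frac{d\Pi_1}{dP_0}\le\frac1{1-\alpha}.$$
Both terms tend to zero uniformly. The $\psi_j'$ have disjoint supports, and by (6.1)
$$nE_0\psi_j'^2=\alpha N\int\theta_j^2\,\frac{1-y}y\,dL\to\frac\alpha k.$$
By Minkowski's inequality, Lemma 6 and (6.1),
$$(nE_0\psi_j''^2)^{1/2}\le(1-\alpha)^{-1/2}\int\theta_j(y)\sqrt{5N(1-y)}\,dL(y)\to0.$$

A Taylor expansion and Lindeberg's theorem now give, under $P_0^n$,
$$\log\frac{dP_h^n}{dP_0^n}=h^\top\Delta_n-\tfrac12h^\top\Sigma h+o_P(1),\qquad\Delta_n\Rightarrow N(0,\Sigma),$$
where $\Sigma$ is $\alpha/k$ times the identity. Also
$$(L_h(x_j)-L_0(x_j))/\varepsilon\to(\Gamma h)_j:=\frac\alpha k\sum_{i\le j}h_i.$$
In this situation the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the limiting maximal rescaled risk, over finite sets of $h$ and in any norm, from below by the mean norm of $\Gamma Z$ with $Z\sim N(0,\Sigma^{-1})$. For the maximum norm this is $\sqrt\alpha\,E\max_{j\le k}|W(j/k)|$. Let $k\to\infty$ and $\alpha\uparrow1$. □

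## 7 Examples

**The rates.** If $L(0,1)>0$, then (1.1) shows that $N\omega^2\to\int_{(0,1)}dL(y)/(1-y)$. So the minimax rate in Theorem 3 is $n^{-1/2}$ exactly when this integral is finite. If $L(y,1)$ has order $(1-y)^\beta$ with $0<\beta<1$, then $\omega$ has order $N^{-\beta/(1+\beta)}$.

For the void of the Boolean models simulated by HvZ, $L$ has a density $\beta^2ye^{-\beta y}$ for some $\beta>0$. Theorem 4 applies with $\ell=\beta^2e^{-\beta}$. For $m=1$, the error in their norm thus has exact order $(\log n/n)^{1/2}$.

**Inconsistency for $m=\infty$.** With probability $\frac12$, let $\Xi$ consist of uniformly shifted vertical stripes of width 1 with gaps of width 1. Otherwise let $\Xi$ be the closure of
$$\bigcup_{k\ge1,\ j\in\mathbb Z}\big\{(s,t+j):2^{-k}\le t<2^{1-k},\ s-2^{k+1}t\in[0,y_k]+2\mathbb Z\big\},\qquad y_k=1-2^{-k},$$
shifted by a uniform vector in $[0,2]\times[0,1]$. This set is stationary, and $G>0$.

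In each horizontal band of the second pattern, the phase runs through a full period. So in every image of that type, $Q_{i\delta}$ equals its mean for that type. The chord length distribution $L'$ of that type is carried by the $y_k$ and charges all of them.

Suppose the sample contains such an image. Then $\mathbb Q_0\{y_k\}>0$, so $b(y_k)>0$, and Lemma 1 gives
$$(1-y_k)\check L\{1\}\le\int_{y_k}^1\check S\le(\mathbb Q_0+\mathbb Q_1)(y_k,1).$$
Images of the first type contribute finitely many atoms below 1. Each of the others contributes at most $3(1-y_k)L'(y_k,1)/N=o(1-y_k)$. Letting $k\to\infty$ gives $\hat L\{1\}=0$.

Hence, almost surely, $\|\hat L-L\|\ge G$ for all large $n$ and every solution. HvZ's Proposition 1 therefore does not extend to their estimator (4.16), although Theorem 1 does apply to that estimator and $L^*$ repairs it.

## 8 The linear contact distribution

The function $H(z)=\int_0^zS$ is the distribution function of the distance from a typical point of $\Xi$ to the right end of its chord. It is the linear contact distribution obtained from $L$ through relation (7.7) of HvZ. They estimate it by $\hat H(z)=\kappa^{-1}\int_0^z\check S$. Here the edge costs nothing, and no sieve or modification is needed.

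**Proposition 2.** *For all $n$, all $m\le\infty$, every solution and all $t>0$,*
$$P\Big(\sup_{z\le1}|\hat H(z)-H(z)|>t\Big)\le12\exp(-cNt^2).$$

**Proof** Take $x=\frac12$ in Section 3. Then
$$\int_0^z(\check S-S)=U(0)-U(z)+\int_0^z\sigma,$$
and (3.3) gives $|U(0)-U(z)|\le10M_{1/2}$. By Fubini's theorem,
$$\int_0^z\sigma=\int_{(0,1/2]}\frac{t\wedge z}t\,w_{1/2}\,de_0-\int_{(1/2,1)}\frac{(z-t)_+}{2A(t)}\,w_{1/2}\,de_0.$$
Both fractions are nonincreasing and at most 1, so (3.1) bounds this by $2M_{1/2}$. The error is thus at most $12M_{1/2}+|\kappa-1|$, and we conclude as in the proof of Theorem 1. □
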